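# The largest admissible dimension for least squares estimation from a sampled diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comte, Genon-Catalot and Rozenholc estimate the coefficients of a stationary scalar diffusion by least squares, from $n$ observations with step $\Delta$. To compare empirical and integrated norms, they keep the model dimension $N$ below $n\Delta/\ln^2 n$, or below its square root for trigonometric spaces. We find the true limit. Under their assumptions and for $\Delta\le1$, their comparison lemma holds for each of their three collections if and only if, up to constants, $n\Delta\gtrsim\ln n$ and $N\lesssim n/\ln n$. For histograms we obtain the exact constant when $n\Delta/\ln n\to\infty$. An example shows that the original constraint makes their diffusion coefficient estimator miss the optimal rate when $n\Delta$ grows slowly, and we extend their oracle inequality to $N=o(n/\ln^3n)$. The main tool is a deviation inequality for Gram matrices of reversible Markov processes with a spectral gap. For Brownian motion on a torus it gives the right order in every dimension, and in dimension two it attains the cover time constant.

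## 1. Introduction

Let $(X_t)_{t\ge0}$ be a stationary solution of
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\tag{1}$$
with invariant law $\mu$, observed with step $\Delta$. Put $T=n\Delta$, $\xi_k=X_{k\Delta}$ and
$$\|t\|_n^2=\frac1n\sum_{k=1}^n t^2(\xi_k),\qquad \|t\|_\mu^2=\int t^2\,d\mu .$$
The analysis of least squares on a space $S$ of dimension $N$ rests on the event
$$\Omega_n=\left\{\tfrac12\|t\|_\mu^2\le\|t\|_n^2\le\tfrac32\|t\|_\mu^2\ \text{ for all }t\in S\right\}.$$
We ask how large $N$ may be.

Comte, Genon-Catalot and Rozenholc [6, Lemma 1], following Baraud *et al.* [1], prove that $\mathbb P(\Omega_n^c)=O(n^{-4})$ when $N\lesssim T/\ln^2n$ for piecewise polynomials and wavelets, and when $N\lesssim T^{1/2}/\ln n$ for trigonometric polynomials. All their risk bounds inherit these constraints. For $\sigma^2$ this matters, because the best dimension is a power of $n$, which can be much larger than $T$.

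For independent observations, Cohen *et al.* [4] reach $N\asymp n/\ln n$ by matrix concentration. For diffusions, Comte and Genon-Catalot [5] combine this tool with coupling and reach $T/\ln^2T$ for general bases. The matrix inequalities for Markov chains of Garg *et al.* [11] and Neeman *et al.* [16] use the spectral gap, which is of order $\Delta$, and so they also stop below $T$.

Local time arguments, as in Hoffmann [12] and Chorowski [3], go further in dimension one, for localized bases with cells wider than $\Delta^{1/2}$. In several dimensions, Nickl and Ray [17] compare the norms on wavelet spaces whose dimension is a power of $T$. The main smoothness condition of Hoffmann and Ray [13] amounts to keeping the best dimension below $T^{1/2}$.

We prove an inequality that holds for every space with the norm connection $\|t\|_\infty\lesssim N^{1/2}\|t\|_\mu$, and matching lower bounds for the three usual collections. The resulting conditions are, up to constants:

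| Process | Requirement | Condition on $n$ | Condition on $T$ |
|---|---|---|---|
| Model (1) | $\mathbb P(\Omega_n^c)=O(n^{-4})$ | $n\gtrsim N\ln n$ | $T\gtrsim\ln n$ |
| Brownian motion on $\mathbb T^2$ | $\mathbb P(\Omega_n)\to1$ | $n\gtrsim N\ln N$ | $T\gtrsim\ln^2N$ |
| Brownian motion on $\mathbb T^d$, $d\ge3$ | $\mathbb P(\Omega_n)\to1$ | $n\gtrsim N\ln N$ | $T\gtrsim N^{1-2/d}\ln N$ |

For histograms, $\Omega_n$ says that every cell is visited about as often as it should be. Its link with cover times is well known for random walks (Ding *et al.* [10]). What we add is that no space with the norm connection behaves worse than a histogram, up to constants, however delocalized its basis is.

Bounding Laplace transforms by operator norms is classical for reversible chains (Lezaud [14]). The use of a multivariate Golden–Thompson inequality in the matrix case comes from [11] and [16]. Our new step is to bound the resulting operator norm through the Green operator and the orthonormality of the basis. The lower bounds use Matthews' method [15] and, on the torus, the cover time theorems [8, 9].

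Section 2 gives the framework. Section 3 contains the deviation inequality and the scalar thresholds, and Section 4 their consequences for estimating $\sigma^2$. Section 5 treats examples in higher dimension. Proofs are in Section 6, except for a trace inequality proved in Section 7.

## 2. Framework and assumptions

### 2.1. Model assumptions

Throughout, $\Delta=\Delta_n\le1$. Constants $c,C$ may depend on the process and on the collection of spaces, but not on $n$, $\Delta$ or $N$. For model (1) we take $A=[0,1]$ and keep the hypotheses of [6].

**Assumption 1.** The drift $b$ is $C^1$ with at most linear growth, $b'$ has at most polynomial growth, and $\limsup_{|x|\to\infty}\operatorname{sgn}(x)b(x)<0$.

**Assumption 2.** (i) $0<\sigma_0\le\sigma\le\sigma_1$, and $\sigma$ is $1/2$-Hölder. (ii) $\sigma$ is $C^2$, and $\sigma',\sigma''$ have at most polynomial growth.

**Assumption 3.** $X_0$ has the invariant law $\mu$.

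We denote by $\mu_0>0$ and $\mu_1$ the minimum and maximum on $A$ of the continuous density of $\mu$. Our basic inequality needs only the following.

**Assumption R.** $X$ is a stationary Markov process with marginal law $\mu$, and $\mathbb L^2(\mu)$ is separable. Its semigroup $P_t=e^{tL}$ is strongly continuous and self-adjoint on $\mathbb L^2(\mu)$, with spectral gap $\lambda>0$.

Write $\mathcal E$ for the Dirichlet form and $P_t^0f=P_tf-\int f\,d\mu$. For a measurable set $A$, define in $[0,\infty]$
$$g=\sup\left\{\|f1_A\|_\infty^2:\ \textstyle\int f\,d\mu=0,\ \mathcal E(f)\le1\right\},\qquad \eta(t)=\sup_{\|f\|_\mu\le1}\|1_AP^0_{t/2}f\|_\infty^2 .$$
The function $\eta$ is non-increasing. On the torus it equals $\sup_{x\in A}p_t(x,x)-1$, where $p_t$ is the transition density with respect to $\mu$.

Assumptions 1, 2(i) and 3 imply Assumption R with $g<\infty$. Indeed, $X$ is reversible with $\mathcal E(f)=\frac12\int\sigma^2f'^2d\mu$. By [6, (2)], it is $\beta$-mixing at some exponential rate $\lambda>0$. The spectral measure of a bounded centred function therefore has no mass in $[0,\lambda)$, and the gap follows by density. Finally, $\sup_Af^2\le2\int_0^1(f^2+f'^2)$ gives
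$$g\le \frac{2}{\mu_0\lambda}+\frac{4}{\mu_0\sigma_0^2}.$$

### 2.2. Spaces of approximation

Let $S$ be a space of bounded functions vanishing outside $A$, of dimension $N\ge1$. Let $\varphi=(\varphi_1,\dots,\varphi_N)^\top$ be an $\mathbb L^2(\mu)$-orthonormal basis, and let $K$ be any number with $|\varphi(x)|^2\le K$ for all $x$. Put
$$\Psi_n=\frac1n\sum_{k=1}^n\varphi(\xi_k)\varphi(\xi_k)^\top,\qquad \Lambda_-=\inf_{t\in S\setminus\{0\}}\frac{\|t\|_n}{\|t\|_\mu},\qquad \Lambda_+=\sup_{t\in S\setminus\{0\}}\frac{\|t\|_n}{\|t\|_\mu}.$$
The extreme eigenvalues of $\Psi_n$ are $\Lambda_\pm^2$, and $\Omega_n$ holds if $|\Lambda_\pm-1|\le1/5$.

When $A$ is $[0,1]$ or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, let $\|\cdot\|$ be the Lebesgue $\mathbb L^2$-norm. The norm connection of [6] is

$(\mathcal H_1)$ $\quad\|t\|_\infty\le\Phi_0N^{1/2}\|t\|$ for all $t\in S$, with $\Phi_0$ fixed.

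It allows the choice $K=\Phi_0^2N/\mu_0$. We call the following spaces *standard*, with resolution $m$:

- [DP]: piecewise polynomials of bounded degree on $m^d$ equal cubes;
- [W]: the usual compactly supported wavelet spaces at scale $1/m$;
- [T]: trigonometric polynomials of degree at most $m$ in each variable.

They satisfy $(\mathcal H_1)$ and $N\asymp m^d$. For [DP] and [W] there is a constant $R_0$ such that every cube of side $R_0/m$ in $A$ contains the support of a non-zero element. Histograms are the spaces [DP] of degree zero, and they have $\Phi_0=1$.

## 3. Comparison of the norms

### 3.1. A deviation inequality

**Theorem 1.** *Under Assumption R, let*
$$J=\min\left\{g,\ \int_0^\infty\min(K,\eta(t))\,dt\right\},\qquad \Gamma=1+\frac{\lambda^{-1}+J}{\Delta},$$
*and suppose that $J<\infty$. For every real $\theta$ such that $z=(e^{\theta K}-1)/K<1/\Gamma$,*
$$\mathbb E\operatorname{tr}\exp(n\theta\Psi_n)\le N\exp\left(\frac{nz}{1-z\Gamma}\right).\tag{2}$$
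*Moreover, for $0<r<1$,*
$$\mathbb P(\Lambda_-\le1-r\ \text{ or }\ \Lambda_+\ge1+r)\le2N\exp\left(-\frac{nr^2}{K+\Gamma}\right).\tag{3}$$

Bounds based only on the spectral gap have the product of $K$ and $1/(\lambda\Delta)$ in the denominator. In (3), the size of the basis and the cost of dependence are added.

### 3.2. The largest admissible dimension: scalar case

For model (1), set $C_0=1+\lambda^{-1}+g$. Then (3) gives
$$\mathbb P(\Lambda_-\le1-r\ \text{ or }\ \Lambda_+\ge1+r)\le2N\exp\left(-\frac{r^2}{K/n+C_0/T}\right).\tag{4}$$
Both terms in the denominator are needed. Let $h(u)=u\ln u-u+1$ and $h_0=h(3/2)\approx0.108$.

**Theorem 2.** *Suppose that Assumptions 1, 2(i) and 3 hold, and that $S=S_n$ satisfies $(\mathcal H_1)$.*

(i) *There are $c,C>0$ such that $\mathbb P(\Omega_n^c)\le2n^{-4}$ whenever $T\ge C\ln n$ and $N\le cn/\ln n$.*

(ii) *Conversely, for standard spaces there are $c',C'>0$ such that $\mathbb P(\Omega_n^c)=O(n^{-4})$ forces $T\ge c'\ln n$ and $N\le C'n/\ln n$ for all large $n$.*

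*In the next two statements, suppose that $T/\ln n\to\infty$ and $N\sim qn/\ln n$ with $q>0$.*

(iii) *We have $\mathbb P(\Omega_n^c)\le n^{1-\mu_0h_0/(\Phi_0^2q)+o(1)}$. For histograms,*
$$\mathbb P(\Omega_n^c)=n^{-(\mu_0h_0/q-1)_++o(1)}.$$

(iv) *If $q<\mu_0/\Phi_0^2$, there is $r<1$ such that $\mathbb P(|\Lambda_\pm-1|\le r)\to1$. For histograms with $q>\mu_0$, $\mathbb P(\Lambda_-=0)\to1$.*

Thus, for histograms and $T/\ln n\to\infty$, the conclusion of [6, Lemma 1] is true when $q<\mu_0h_0/5$ and false when $q>\mu_0h_0/5$. This threshold does not involve $\Delta$. Parts (i) and (ii) also show that trigonometric spaces need no separate constraint.

## 4. Adaptive estimation of the diffusion coefficient

Let $(S_m)_{m\in\mathcal M_n}$ be subspaces of a space $\mathcal S_n$, with dimensions $D_m$ and $N_n$ respectively. In this section $m$ is just an index. Put $\sigma_A^2=\sigma^21_A$ and $U_k=(\xi_{k+1}-\xi_k)^2/\Delta$. The estimator $\hat\sigma^2$ of [6] minimizes
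$$\frac1n\sum_{k=1}^n(U_k-t(\xi_k))^2+\operatorname{pen}(m)$$
over $m\in\mathcal M_n$ and $t\in S_m$.

### 4.1. Loss caused by the original constraint

**Proposition 1.** *Let $\alpha>2$, and fix an increasing sequence of spaces satisfying $(\mathcal H_1)$. There is a diffusion satisfying Assumptions 1–3, with $\sigma_A^2\in\mathcal B_{\alpha,2,\infty}([0,1])$, with the following property. Suppose that $T/\ln^2n\to\infty$ and $T\le n^{1/(2\alpha+1)}$, and let $\mathcal S_n$ be a member of the sequence with $N_n\le T/\ln^2n$. Then, for large $n$, every estimator $\tilde\sigma^2$ with values in $\mathcal S_n$ satisfies*
$$\mathbb E\|\tilde\sigma^2-\sigma_A^2\|_n^2\ge c\left(\frac{\ln^2n}{T}\right)^{2\alpha}.$$

Take $\Delta=n^{-a}$ with $2\alpha/(2\alpha+1)<a<1$. All sampling conditions of [6] then hold, including $n\Delta^2\to0$, yet the risk exceeds $n^{-2\alpha/(2\alpha+1)}$ by a power of $n$. This does not contradict the oracle inequality [6, Theorem 2]. It shows that the rate announced after that theorem needs a further lower bound on $T$.

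### 4.2. Risk with the enlarged collection

**Theorem 3.** *Suppose that Assumptions 1–3 hold, that $\Delta\to0$ and that $T/\ln n\to\infty$. Let $\mathcal S_n$ satisfy $(\mathcal H_1)$ with $N_n=o(n/\ln^3n)$, and let $\sum_me^{-D_m/2}$ be bounded. If $\operatorname{pen}(m)\ge576\,\sigma_1^4D_m/n$, then for large $n$*
$$\mathbb E\|\hat\sigma^2-\sigma_A^2\|_n^2\le C\inf_{m\in\mathcal M_n}\left(\inf_{t\in S_m}\|t-\sigma_A^2\|^2+\operatorname{pen}(m)\right)+C\Delta^2+\frac Cn .$$

Suppose that the squared bias is $O(D_m^{-2\alpha})$ and that $n\Delta^2=O(1)$. The collection may now contain a dimension of order $n^{1/(2\alpha+1)}$, so the rate $n^{-2\alpha/(2\alpha+1)}$ is recovered whenever $T/\ln n\to\infty$.

## 5. Examples in higher dimension

Let $X$ be standard Brownian motion on $A=\mathbb T^d$, $d\ge2$, with uniform initial law. Put
$$w_2(N)=\ln N,\qquad w_d(N)=N^{1-2/d}\ \ (d\ge3),\qquad \varepsilon_n=\left(\frac Nn+\frac{w_d(N)}{T}\right)\ln N .$$

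**Theorem 4.** *Let $S=S_n$ satisfy $(\mathcal H_1)$, with $N\to\infty$.*

(i) *There are $c,C>0$ such that $\mathbb P(\Omega_n)\to1$ if $\varepsilon_n\le c$, while for standard spaces $\mathbb P(\Omega_n)\to0$ if $\varepsilon_n\ge C$.*

(ii) *Let $d=2$, $N\ln N=o(n)$ and $0<\epsilon<1$. If*
$$T\ge(1+\epsilon)\frac{\ln^2N}{2\pi},$$
*there is $r<1$ such that $\mathbb P(|\Lambda_\pm-1|\le r)\to1$. If $T\le(1-\epsilon)\ln^2N/(2\pi)$ and the spaces are standard, then $\mathbb P(\Lambda_-\le CN^{-\epsilon/16}\Lambda_+)\to1$.*

For a densely sampled path on $\mathbb T^2$, the Gram matrix therefore stays well conditioned up to dimension $\exp\{(1+o(1))\sqrt{2\pi T}\}$, and for standard spaces no further. The first half of (i) holds, with the same proof, for any process satisfying Assumption R with $\eta(t)\le Ct^{-d/2}$ for $t\le1$ and any space with $K\le CN$. We do not determine the constant for $d\ge3$.

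## 6. Proofs

Write $P=P_\Delta$, a non-negative operator. Operators on $\mathbb L^2(\mu)$ act entrywise on vector-valued and matrix-valued functions.

### 6.1. Proof of Theorem 1

The following lemma is proved in Section 7.

**Lemma 1.** *Under Assumption R, let $H$ be a bounded measurable function with values in the real symmetric $N\times N$ matrices. Then*
$$\mathbb E\operatorname{tr}\exp\Big(\sum_{k=1}^nH(\xi_k)\Big)\le N\,\|P^{1/2}e^HP^{1/2}\|^n,$$
*where the norm is the operator norm on $\mathbb L^2(\mu;\mathbb R^N)$.*

Define $\mathcal V:\mathbb L^2(\mu;\mathbb R^N)\to\mathbb L^2(\mu)$ by $(\mathcal V\psi)(x)=\varphi(x)\cdot\psi(x)$. Then $\mathcal V^*f=f\varphi$ and $\|\mathcal V\|^2\le K$. Let $G=\sum_{k\ge1}P^0_{k\Delta}$.

*Step 1: $\|\mathcal VG\mathcal V^*\|\le J/\Delta$.* Let $B$ be a bounded self-adjoint operator with $\|1_ABf\|_\infty\le\beta\|f\|_\mu$ for all $f$, and let $(e_i)$ be an orthonormal basis of $\mathbb L^2(\mu)$. Applying the hypothesis to rational combinations of the $e_i$ gives $\sum_i(Be_i)^2\le\beta^2$ almost everywhere on $A$. By Bessel's inequality for the system $(\varphi_j)$,
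$$\|B\mathcal V^*f\|_\mu^2=\sum_i\sum_{j=1}^N\langle f1_ABe_i,\varphi_j\rangle_\mu^2\le\sum_i\|f1_ABe_i\|_\mu^2\le\beta^2\|f\|_\mu^2 .$$
Hence $\|\mathcal VB^2\mathcal V^*\|\le\beta^2$, whatever $N$ and $K$ are. This is a form of Schur's bound for Hadamard products.

Take $B=P^0_{k\Delta/2}$, which is also a contraction. We get $\|\mathcal VP^0_{k\Delta}\mathcal V^*\|\le\min(K,\eta(k\Delta))$. As $\eta$ is non-increasing, the sum over $k\ge1$ is at most $\Delta^{-1}\int_0^\infty\min(K,\eta)$.

Next let $\mathcal R$ be the inverse of $-L$ on centred functions, extended by zero on constants. Since $1/(e^x-1)\le1/x$ for $x>0$,
$$0\le G\le\mathcal R/\Delta.\tag{5}$$
The choice $B=\mathcal R^{1/2}$, $\beta^2=g$ gives the bound $g/\Delta$.

*Step 2.* Let $\psi\in\mathbb L^2(\mu;\mathbb R^N)$ have norm one, and put
$$e=\langle\psi,(I-P)\psi\rangle_\mu,\qquad y=\|\mathcal VP^{1/2}\psi\|_\mu .$$
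We claim that
$$(y-1)^2\le\Gamma e.\tag{6}$$
Write $\psi=\bar\psi+\psi_0$, with $\bar\psi$ constant and $\psi_0$ centred. Let $s_1=\|\psi_0\|_\mu$ and $s_2=\|\mathcal VP^{1/2}\psi_0\|_\mu$. The spectral gap gives
$$s_1^2\le\frac{e}{1-\exp(-\lambda\Delta)}\le\Big(1+\frac1{\lambda\Delta}\Big)e.$$
Since $P^{1/2}\psi_0=G^{1/2}(I-P)^{1/2}\psi_0$, Step 1 gives $s_2^2\le Je/\Delta$. So $s=(s_1^2+s_2^2)^{1/2}$ satisfies $s^2\le\Gamma e$.

By orthonormality, $\|\mathcal V\bar\psi\|_\mu=|\bar\psi|=(1-s_1^2)^{1/2}$. Thus $y\le1+s$. If $s<1$, we also have
$$y\ge(1-s_1^2)^{1/2}-s_2=\frac{1-s^2}{(1-s_1^2)^{1/2}+s_2}\ge1-s,$$
and this lower bound is trivial if $s\ge1$. This proves (6).

*Step 3.* The eigenvalues of $F=\varphi\varphi^\top$ lie in $[0,K]$, so convexity gives $\exp(\theta F)\le I+zF$. By (6),
$$\langle\psi,P^{1/2}\exp(\theta F)P^{1/2}\psi\rangle_\mu\le1-e+zy^2\le1+zy^2-\frac{(y-1)^2}{\Gamma}\le1+\frac z{1-z\Gamma}.$$
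The last step maximizes over $y\in\mathbb R$. Lemma 1 with $H=\theta F$ gives (2).

Now let $u=1\pm r$ and $\theta=(1-1/u)/(K+\Gamma)$. From $\exp(x)\le1/(1-x)$ for $x<1$ we get $z\le\theta/(1-\theta K)<1/\Gamma$. Therefore
$$\frac z{1-z\Gamma}\le\frac{\theta}{1-\theta(K+\Gamma)}=\frac{u-1}{K+\Gamma}.$$
If $u>1$ and $\Lambda_+\ge u$, or if $u<1$ and $\Lambda_-\le u$, then $\operatorname{tr}\exp(n\theta\Psi_n)\ge\exp(n\theta u^2)$. By Markov's inequality, each of these events has probability at most $N\exp\{-n(u-1)^2/(K+\Gamma)\}$. This proves (3). ∎

### 6.2. Two lemmas on empty cells

The first lemma is a version of Matthews' argument [15].

**Lemma 2.** *Under Assumption R, let $C_1,\dots,C_M$ be disjoint sets with $0<\mu(C_j)\le p$, and put $\zeta=1/(1+p)$. Suppose that, for some $\delta\le1/3$, all $j$ and almost all $x\in\bigcup_iC_i$,*
$$\Big|\sum_{k\ge1}\zeta^k\big(P^k(x,C_j)-\mu(C_j)\big)\Big|\le\delta.\tag{7}$$
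*Then the probability that $\xi_1,\dots,\xi_n$ visit all the $C_j$ is at most $2e^{np}M^{-(1-3\delta)}$.*

**Proof.** By stationarity, the exceptional null set is almost surely never visited. The times $\tau_j=\min\{k\ge1:\xi_k\in C_j\}$ are almost surely finite and distinct. Put $a_j=\mu(C_j)/p\le1$. As $\sum_{k\ge1}\zeta^k=1/p$, the strong Markov property and (7) give, for almost all $x\in\bigcup_iC_i$,
$$a_j+\delta\ge\sum_{k\ge1}\zeta^kP^k(x,C_j)\ge\mathbb E_x(\zeta^{\tau_j})\,(1+a_j-\delta).$$
Hence $\mathbb E_x\zeta^{\tau_j}\le f:=(1+\delta)/(2-\delta)$, and $1/f-1\ge1-3\delta$.

Order the sets uniformly at random, independently of $X$. Let $\mathcal C_k$ be the largest hitting time among the first $k$ sets. Put $l_k=\mathbb E\zeta^{\mathcal C_k}$ and $A_k=\{\mathcal C_k>\mathcal C_{k-1}\}$. By symmetry and the strong Markov property,
$$l_k/k=\mathbb E(\zeta^{\mathcal C_k}1_{A_k})\le f\,\mathbb E(\zeta^{\mathcal C_{k-1}}1_{A_k}).$$
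Since $\mathcal C_k=\mathcal C_{k-1}$ outside $A_k$,
$$l_{k-1}\ge l_k\Big(1-\frac1k+\frac1{fk}\Big)\ge l_k\Big(1+\frac1k\Big)^{1-3\delta}.$$
Multiplying over $k=2,\dots,M$ gives $l_M\le2M^{-(1-3\delta)}$. Finally, $\mathbb P(\mathcal C_M\le n)\le\zeta^{-n}l_M\le e^{np}l_M$. ∎

For subsets of $A$, condition (7) holds with
$$\delta=gp/\Delta.\tag{8}$$
Indeed, $B=\sum_{k\ge1}\zeta^kP^0_{k\Delta}$ satisfies $0\le B\le\mathcal R/\Delta$ by (5). If $f$ vanishes outside $A$, the definition of $g$ gives $\langle f,\mathcal Rf\rangle_\mu\le g\|f\|_{\mathbb L^1(\mu)}^2$. By the Cauchy–Schwarz inequality, $|\langle f,B1_{C_j}\rangle_\mu|\le(gp/\Delta)\|f\|_{\mathbb L^1(\mu)}$, which proves (8).

**Lemma 3.** *For standard spaces there are constants $R_1,C$ with the following property. If $R_1\le R\le m$ and some cube of side $R/m$ in $A$ contains no observation, then $\Lambda_-^2\le C\Lambda_+^2/R$.*

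**Proof.** For [DP] and [W], $\Lambda_-=0$. For [T], consider the elements
$$t_y(x)=\prod_{i=1}^d\frac{\sin((2m+1)\pi(x_i-y_i))}{(2m+1)\sin(\pi(x_i-y_i))},\qquad x\in A.$$
With distances taken modulo one, they satisfy
$$\|t_y\|_\mu^2\asymp m^{-d},\qquad t_y^2(x)\le C\prod_i(1+m|x_i-y_i|)^{-2}.$$
Also $t_y^2\ge c$ on the cube of side $1/(3m)$ centred at $y$. Every such cube therefore has empirical mass at most $C\Lambda_+^2m^{-d}$.

Now let $y$ be the centre of the empty cube, and sum over a grid of small cubes. This gives
$$\|t_y\|_n^2\le C\Lambda_+^2m^{-d}\sum_{j\in\mathbb Z^d,\ |j|_\infty\ge R}\ \prod_i(1+|j_i|)^{-2}\le C\Lambda_+^2m^{-d}/R .\qquad∎$$

In particular, there is a fixed $R_*$ such that, on $\Omega_n$, every cube of side $R_*/m$ in $A$ contains an observation.

### 6.3. Proof of Theorem 2

**(i)** Apply (4) with $r=1/5$ and $K=\Phi_0^2N/\mu_0$.

**(ii)** Fix a smooth $f\ge0$ supported in $[2,3]$, with $\|f\|_\mu=1$. The operator $Q=1_{A^c}P1_{A^c}$ is non-negative and preserves positivity. The event $\Omega_n$ fails if no observation falls in $A$. Applying Jensen's inequality twice to spectral measures,
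$$\mathbb P(\Omega_n^c)\ge\frac{\langle f,Q^{n-1}f\rangle_\mu}{\|f\|_\infty^2}\ge\frac{\langle f,Pf\rangle_\mu^{n-1}}{\|f\|_\infty^2}\ge\frac{e^{-T\mathcal E(f)}}{\|f\|_\infty^2}.$$
So $T\ge c'\ln n$ for large $n$, with $c'=3/\mathcal E(f)$.

Suppose now that $N>C'n/\ln n$ along a subsequence. Take $M=\lfloor m/R_*\rfloor\ge n^{1-o(1)}$ disjoint intervals of length $R_*/m$ in $A$, and put $p=\mu_1R_*/m\le C_1/N$. By (8),
$$np\le\frac{C_1}{C'}\ln n,\qquad \delta=\frac{g\,np}{T}\le\frac{gC_1}{c'C'} .$$
If $C'$ is large enough, Lemma 2 shows that one of the intervals is empty with probability tending to one. Then $\mathbb P(\Omega_n)\to0$ along the subsequence, a contradiction.

**(iii)** With $K=\Phi_0^2N/\mu_0$ we have $\Gamma/K=O(\ln n/T)\to0$. Choose $e^{\theta K}=u\in\{1/2,3/2\}$ in (2), so that $z=(u-1)/K$. Markov's inequality bounds the corresponding tail by $N\exp\{-(n/K)(h(u)+o(1))\}$. As $h(1/2)>h_0$, the upper bound follows.

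For the lower bound, fix $\epsilon>0$ and an interval in $A$ on which the density of $\mu$ is at most $(1+\epsilon)\mu_0$. It contains $M\asymp N$ cells. Let $E$ be one of these cells or the union of two of them. Let $Z_E$ be the number of observations in $E$, and $\nu_E=n\mu(E)\asymp\ln n$. For each fixed $u>0$,
$$(1+(u-1)\mu(E))^n\le\mathbb Eu^{Z_E}\le\exp\{\nu_E(u-1+o(1))\},$$
uniformly in $E$. The left inequality is Jensen's inequality applied to $\mathbb Eu^{Z_E}=\langle1,(P^{1/2}u^{1_E}P^{1/2})^n1\rangle_\mu$. The right one is (2) for the span of $1_E$, with $K=1/\mu(E)$.

Hence $\nu_E^{-1}\ln\mathbb Eu^{Z_E}\to u-1$. The Gärtner–Ellis theorem, applied along any sequence of such sets, gives uniformly
$$\mathbb P(Z_E>\tfrac32\nu_E)=\exp\{-\nu_E(h_0+o(1))\}.$$
Let $Y$ count those of the $M$ cells for which $Z_E>\frac32\nu_E$, and put $a=\mu_0h_0/q$. If two cells are counted, their union satisfies the same inequality. Therefore
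$$\mathbb EY\ge n^{1-(1+\epsilon)a+o(1)},\qquad \mathbb EY^2\le n^{1-a+o(1)}+n^{2-2a+o(1)}.$$
It follows that
$$\mathbb P(\Omega_n^c)\ge\mathbb P(Y\ge1)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge n^{-(a-1)_+-2\epsilon a+o(1)}.$$
Let $\epsilon\to0$.

**(iv)** For the first statement, use (4) with $\Phi_0^2q/\mu_0<r^2<1$. For the second, take the $M$ cells used in (iii), with $(1+\epsilon)\mu_0<q$ and $p=(1+\epsilon)\mu_0/N$. Then $np\sim((1+\epsilon)\mu_0/q)\ln n$ and $\ln M\sim\ln n$, while $\delta\to0$ by (8). By Lemma 2, some cell is empty with probability tending to one. ∎

### 6.4. Proof of Proposition 1

Take compactly supported orthonormal wavelets $\psi_{jk}$ of regularity greater than $\alpha$. For $j\ge j_0$, at least $2^{j-1}$ wavelets of level $j$ are supported in $(0,1)$. Let $Q_j$ be the Lebesgue orthogonal projection onto their span. Summing only over these wavelets, put
$$f=\sum_{j\ge j_0}2^{-j(\alpha+1/2)}\sum_k\epsilon_{jk}\psi_{jk},\qquad\epsilon_{jk}=\pm1.$$
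Let $S[j]$ be the largest space of the sequence with dimension at most $2^{j-2}$, or $\{0\}$ if there is none. For independent uniform signs, the mean squared distance from $Q_jf$ to $Q_jS[j]$ is at least $2^{j-2}2^{-j(2\alpha+1)}$. At each level, fix signs for which the squared distance is at least this large.

The function $f$ is supported in $A$ and belongs to $\mathcal B_{\alpha,\infty,\infty}(\mathbb R)\subset C^2(\mathbb R)$. Set $b(x)=-x$ and $\sigma^2=1+f/(2\|f\|_\infty)$. Assumptions 1–3 hold, and $\sigma_A^2\in\mathcal B_{\alpha,2,\infty}([0,1])$.

Let $\rho$ be the residual of $\sigma_A^2$ after $\mathbb L^2(\mu)$-projection onto $\mathcal S_n$. Take the smallest $j\ge j_0$ with $N_n\le2^{j-2}$, so that $\mathcal S_n\subset S[j]$. Since $Q_j1_A=0$, we get $\|\rho\|_\mu\ge cN_n^{-\alpha}$. By $(\mathcal H_1)$, $\|\rho\|_\infty\le CN_n^{1/2}$. For the space $\mathcal S_n\oplus\mathbb R\rho$ we may therefore take
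$$K=CN_n^{2\alpha+1}\le Cn/(\ln n)^{4\alpha+2}.$$
By (4), this space has $\Lambda_-\ge1/2$ with probability tending to one. On that event, every $t\in\mathcal S_n$ satisfies
$$\|t-\sigma_A^2\|_n^2\ge\tfrac14\|\rho\|_\mu^2\ge cN_n^{-2\alpha}\ge c(\ln^2n/T)^{2\alpha}.\qquad∎$$

### 6.5. Proof of Theorem 3

Let $a(x)=1_A(x)\mathbb E(U_k\mid\xi_k=x)$, and put
$$V_k=U_k1_A(\xi_k)-a(\xi_k),\qquad v_k=\mathbb E(V_k^2\mid\xi_k).$$
The $V_k$ are martingale differences. We need three facts, uniform over starting points $x\in A$.

*Bias.* Itô's formula gives
$$a(x)=\frac1\Delta\int_0^\Delta\mathbb E_x[\sigma^2(X_s)+2b(X_s)(X_s-x)]\,ds.$$
By Assumptions 1 and 2, the integrand is $\sigma^2(x)+O(s)$. So $\|a-\sigma_A^2\|_\infty\le C\Delta$.

*Variance.* The martingale $M_s=\int_0^s\sigma(X_u)dW_u$ satisfies $\mathbb E_xM_\Delta^4\le3\sigma_1^4\Delta^2$, and the drift integral is $O(\Delta)$ in $\mathbb L^4$. So $v_k\le4\sigma_1^4$ for large $n$.

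*Tails.* Gronwall's lemma gives $|X_\Delta-x|\le C(\Delta+\sup_{s\le\Delta}|M_s|)$. The exponential martingale inequality then gives $\mathbb P(|V_k|>u)\le Ce^{-cu}$.

Let $\varphi$ and $\Omega_n$ refer to $\mathcal S_n$. Put $w=18\sigma_1^4n$ and
$$E_n=\Omega_n\cap\Big\{\sum_k(V_k^2+v_k)\varphi(\xi_k)\varphi(\xi_k)^\top\le wI\Big\}.$$

*Step 1: $\mathbb P(E_n^c)=O(n^{-4})$.* Theorem 2(i) handles $\Omega_n$. Outside an event of probability $O(n^{-4})$, all $V_k^2$ are at most $C\ln^2n$. Let
$$Y_k=\min(V_k^2,C\ln^2n)\,\varphi(\xi_k)\varphi(\xi_k)^\top,$$
so that $0\le Y_k\le RI$ with $R=CK\ln^2n$. On $\Omega_n$ we have $\sum_kv_k\varphi(\xi_k)\varphi(\xi_k)^\top\le(w/3)I$. There the compensator of $\sum_kY_k$ is at most $(w/3)I$, and the predictable quadratic variation of the compensated sum is at most $(Rw/3)I$.

We use the matrix Freedman inequality [19, Theorem 1.2]. For a symmetric $N\times N$ martingale started at zero, with increments at most $RI$, it states that the probability that the top eigenvalue reaches $u$ while the predictable quadratic variation is at most $vI$ does not exceed $N\exp\{-u^2/(2v+2Ru/3)\}$. With $u=w/3$ and $v=Rw/3$, the bound is $N_ne^{-w/(8R)}$. This is $O(n^{-4})$ because $N_n=o(n/\ln^3n)$.

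*Step 2: the noise.* We combine a supermartingale from [2] with the method of mixtures [7]. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ and successive conditioning give, for $t\in\mathcal S_n$,
$$\mathbb E\exp\Big\{\sum_kt(\xi_k)V_k-\frac12\sum_kt^2(\xi_k)(V_k^2+v_k)\Big\}\le1 .$$
On $E_n$, the second sum is at most $w\|t\|_\mu^2$. Let $S'\subset\mathcal S_n$ have dimension $D$, and put
$$Z(S')=\sup_{t\in S',\ \|t\|_\mu\le1}\Big(\sum_kt(\xi_k)V_k\Big)^2.$$
Integrate over $t\in S'$, with independent $\mathcal N(0,1/w)$ coordinates in an orthonormal basis. This gives $\mathbb E(1_{E_n}e^{Z(S')/(4w)})\le2^{D/2}$. Since $x_+\le e^x$,
$$\mathbb E\big[1_{E_n}(Z(S')-4wD)_+\big]\le4we^{-D/2}.\tag{9}$$

*Step 3: selection.* This step follows [6]. Let $\hat m$ be the selected index, and fix $m$ and $t\in S_m$. The definition of $\hat\sigma^2$ gives
$$\|\hat\sigma^2-a\|_n^2\le\|t-a\|_n^2+\tfrac18\|\hat\sigma^2-t\|_\mu^2+\frac8{n^2}Z(S_m+S_{\hat m})+\operatorname{pen}(m)-\operatorname{pen}(\hat m).$$
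On $\Omega_n$ we have $\|\hat\sigma^2-t\|_\mu^2\le4\|\hat\sigma^2-a\|_n^2+4\|t-a\|_n^2$. Also $32wD_{m'}/n^2\le\operatorname{pen}(m')$ for every $m'$. Summing (9) over the spaces $S_m+S_{m'}$, we obtain
$$\tfrac12\mathbb E(\|\hat\sigma^2-a\|_n^21_{E_n})\le\tfrac32\|t-a\|_\mu^2+2\operatorname{pen}(m)+C/n .$$

The vector of fitted values is an orthogonal projection of $(U_k1_A(\xi_k))_k$. So $\|\hat\sigma^2-a\|_n^2$ has a bounded second moment, and $E_n^c$ contributes $O(n^{-2})$. Replacing $a$ by $\sigma_A^2$ costs a constant factor and $C\Delta^2$. ∎

### 6.6. Proof of Theorem 4

On the torus, $\eta(t)\le(2\pi t)^{-d/2}+C$ for $t\le1$, and $\eta(t)\le\eta(1)e^{-\lambda(t-1)}$ for $t\ge1$. For $K\ge2$ it follows that
$$\int_0^\infty\min(K,\eta(t))\,dt\le\begin{cases}\dfrac{\ln K}{2\pi}+C,&d=2,\\[2mm] CK^{1-2/d},&d\ge3.\end{cases}\tag{10}$$
Let $\mathcal T_\varrho$ be the time that the continuous path needs to come within distance $\varrho$ of every point. By [9] and [8], almost surely as $\varrho\to0$,
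$$\frac{\mathcal T_\varrho}{\ln^2\varrho}\to\frac2\pi\quad(d=2),\qquad\frac{\mathcal T_\varrho}{\varrho^{2-d}\ln(1/\varrho)}\to c_d\in(0,\infty)\quad(d\ge3).\tag{11}$$

**(i)** Take $K=\Phi_0^2N$. By (10), $(K+\Gamma)\ln N/n=O(\varepsilon_n)$. The first statement follows from (3) with $r=1/5$.

For the converse, it is enough to find an empty cube of side $R_*/m$ with probability tending to one. By (11), there is $c_1>0$ such that this happens along any subsequence with $T\le c_1w_d(N)\ln N$.

Along the remaining indices, $\varepsilon_n\ge C$ gives $N\ln N/n\ge C_2:=C-1/c_1$. Apply Lemma 2 to $M\asymp N$ disjoint cubes of volume $p=(R_*/m)^d\asymp1/N$. Since $|p_t(x,y)-1|\le\eta(t)$, the $k$th term in (7) is at most $p\min(1/p,\eta(k\Delta))$ in absolute value. By (10), we may take
$$\delta=\frac{C_3w_d(N)}{N\Delta}\le\frac{C_3\,n}{c_1N\ln N}\le\frac{C_3}{c_1C_2},\qquad\text{and we have}\qquad np\le\frac{C_3}{C_2}\ln N,$$
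where $C_3$ does not depend on $C$. For $C$ large, the bound in Lemma 2 tends to zero.

**(ii)** If $T\ge(1+\epsilon)\ln^2N/(2\pi)$, then (10) gives
$$\frac{(K+\Gamma)\ln N}{n}\le\frac1{1+\epsilon}+o(1).$$
Apply (3) with $1/(1+\epsilon)<r^2<1$.

In the other case, $T\le(1-\epsilon+o(1))(2/\pi)\ln^2m$. Put $\varrho=m^{-1+\epsilon/4}$. Since $(1-\epsilon/4)^2>1-\epsilon$, (11) shows that some disc of radius $\varrho$ is unvisited at time $T$ with probability tending to one. This disc contains a square of side $\varrho$. Lemma 3 with $R=m^{\epsilon/4}\asymp N^{\epsilon/8}$ completes the proof. ∎

## 7. Proof of Lemma 1

Let $|\cdot|_2$ be the Hilbert–Schmidt norm. Sutter *et al.* [18, Corollary 3.3] prove that, for Hermitian matrices $H_k$,
$$\ln\Big|\exp\sum_kH_k\Big|_2\le\int_{\mathbb R}\ln\Big|\prod_ke^{(1+is)H_k}\Big|_2\,\beta_0(s)\,ds,$$
where $\beta_0(s)=\frac\pi2(\cosh(\pi s)+1)^{-1}$ is a probability density. Apply this to the matrices $H(\xi_k)/2$ and use Jensen's inequality. With $E_s=e^{(1+is)H/2}$, we get
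$$\operatorname{tr}\exp\sum_kH(\xi_k)\le\int_{\mathbb R}|E_s(\xi_1)\cdots E_s(\xi_n)|_2^2\,\beta_0(s)\,ds .\tag{12}$$

Fix $s$. On $\mathbb L^2(\mu;\mathbb C^{N\times N})$, define $\mathcal AZ=E_sZE_s^*$. The constant function $I$ has squared norm $N$ and is fixed by $P^{1/2}$. By the Markov property,
$$\mathbb E|E_s(\xi_1)\cdots E_s(\xi_n)|_2^2=\langle I,(P^{1/2}\mathcal AP^{1/2})^nI\rangle_\mu\le N\|P^{1/2}\mathcal AP^{1/2}\|^n.\tag{13}$$

We have $\mathcal A=\mathcal D^{1/2}\mathcal U\mathcal D^{1/2}$, where $\mathcal DZ=e^{H/2}Ze^{H/2}$ defines a positive operator and $\mathcal UZ=e^{isH/2}Ze^{-isH/2}$ a unitary one. Hence
$$\|P^{1/2}\mathcal AP^{1/2}\|\le\|\mathcal D^{1/2}P^{1/2}\|^2=\|P^{1/2}\mathcal DP^{1/2}\|,$$
and the right-hand side does not depend on $s$. At each point,
$$\operatorname{tr}(Z^*e^{H/2}Ze^{H/2})\le\tfrac12|e^{H/2}Z|_2^2+\tfrac12|Ze^{H/2}|_2^2 .$$
Take $Z=P^{1/2}Y$ and integrate. Treating the first term column by column and the second row by row gives
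$$\|P^{1/2}\mathcal DP^{1/2}\|\le\|P^{1/2}e^HP^{1/2}\|.$$
The last operator is real and self-adjoint, so its norm is the same over $\mathbb R$ and over $\mathbb C$. Together with (12) and (13), this proves the lemma. ∎

## References

[1] Baraud, Y., Comte, F. and Viennet, G. (2001). Adaptive estimation in autoregression or β-mixing regression via model selection. *Ann. Statist.* **29**.

[2] Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* **18**.

[3] Chorowski, J. (2018). Nonparametric volatility estimation in scalar diffusions: Optimality across observation frequencies. *Bernoulli* **24**.

[4] Cohen, A., Davenport, M.A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* **13**.

[5] Comte, F. and Genon-Catalot, V. (2021). Drift estimation on non compact support for diffusion models. *Stochastic Process. Appl.* **134**.

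[6] Comte, F., Genon-Catalot, V. and Rozenholc, Y. (2007). Penalized nonparametric mean square estimation of the coefficients of diffusion processes. *Bernoulli* **13**. arXiv:0708.4165.

[7] de la Peña, V.H., Klass, M.J. and Lai, T.L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* **32**.

[8] Dembo, A., Peres, Y. and Rosen, J. (2003). Brownian motion on compact manifolds: cover time and late points. *Electron. J. Probab.* **8**.

[9] Dembo, A., Peres, Y., Rosen, J. and Zeitouni, O. (2004). Cover times for Brownian motion and random walks in two dimensions. *Ann. of Math.* **160**.

[10] Ding, J., Lee, J.R. and Peres, Y. (2012). Cover times, blanket times, and majorizing measures. *Ann. of Math.* **175**.

[11] Garg, A., Lee, Y.T., Song, Z. and Srivastava, N. (2018). A matrix expander Chernoff bound. *Proc. 50th ACM Symposium on Theory of Computing*.

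[12] Hoffmann, M. (1999). Adaptive estimation in diffusion processes. *Stochastic Process. Appl.* **79**.

[13] Hoffmann, M. and Ray, K. Nonparametric Bayesian estimation in a multidimensional diffusion model with high frequency data. arXiv:2211.12267.

[14] Lezaud, P. (1998). Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.* **8**.

[15] Matthews, P. (1988). Covering problems for Markov chains. *Ann. Probab.* **16**.

[16] Neeman, J., Shi, B. and Ward, R. (2024). Concentration inequalities for sums of Markov-dependent random matrices. *Inf. Inference* **13**.

[17] Nickl, R. and Ray, K. (2020). Nonparametric statistical inference for drift vector fields of multi-dimensional diffusions. *Ann. Statist.* **48**.

[18] Sutter, D., Berta, M. and Tomamichel, M. (2017). Multivariate trace inequalities. *Comm. Math. Phys.* **352**.

[19] Tropp, J.A. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* **16**.
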